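\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Fully Distributed Stabilization of LTI Plants over Jointly Connected Networks with Time-Stamped Messages: Design and Gain--Memory Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fully distributed state estimation and cooperative stabilization of a linear time-invariant (LTI) plant over a directed network that may switch, lose packets and delay them. The network is only required to carry information between any two nodes within some unknown time $D$. The plant is collectively stabilizable and detectable, and may be arbitrarily unstable. Each node knows the state matrix $A$ and its own channel. The nodes have distinct labels, share a clock and exchange time-stamped real vectors. First, a centralized state estimate is split into shares that the actuators regulate independently. Then, a protocol storing a number of real variables independent of the network is shown to give exponential convergence at a rate independent of the network. For any chosen integer $q\ge1$, its memory is $O(q)$ and its asymptotic disturbance gain is $O(1+\int_0^{(1+2/q)D}|e^{As}|ds)$. Finally, lower bounds are proved for plants sensed at one node and actuated at another. If $A$ has spectral abscissa $\alpha>0$, the best worst-case gain of linear strategies of order $m$ on such a two-node plant grows like $e^{(1+\Theta(1/m))\alpha D}$, whether or not $D$ is known.
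\end{abstract}

\section{Introduction}
When several agents act on one plant, as robots do when they carry a common load, no agent may be able to observe or stabilize the plant alone. The agents must communicate, often over links that are intermittent and slow. A fully distributed design should work without a model of these links. It should also amplify disturbances little more than the links make unavoidable.

\subsection{Literature Review and Motivations}
On a fixed graph, observer-based cooperative controllers were developed in \cite{kliu,fliu} using global information. The design in \cite{fliu} gives any convergence rate on a strongly connected graph and, in discrete time, accommodates transmission delays. Kim, Lee and Shim \cite{kim} let the nodes compute their own gains on connected undirected graphs. More recently, a consensus-based framework with independently designed observers and controllers was proposed in \cite{sep}, and remote inputs were decoupled geometrically on fixed undirected graphs in \cite{zhao}.

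Our starting point is the work of Duan, Lv, Wen and Ogorza{\l}ek \cite{duan}. Their adaptive strategy achieves asymptotic estimation and stabilization on any fixed, strongly connected digraph without delays. It needs an observer-based controller that is itself stable, which excludes some controllable and observable plants (Section~\ref{sec:gains}). Under noise, its ultimate bound requires a bounded derivative of the measurement noise and does not vanish with the noise.

For jointly connected networks, much more is known about estimation than about control; see \cite{mitra,zhang,koo,chen}. In particular, Mitra, Richards, Bagchi and Sundaram \cite{mitra} estimate arbitrarily unstable plants without inputs by always using the freshest information. Stabilization over time-varying networks has also been studied from the viewpoint of channel capacity \cite{matveev}.

Feedback adds a difficulty that freshness does not remove. To predict the state from old data, a node needs the recent inputs of the other nodes. These inputs depend on which packets those nodes have received, and the predicting node does not know this. We know of no earlier network-independent design that stabilizes general multi-channel plants in this setting with a nearly optimal growth exponent of the disturbance gain.

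\subsection{Contributions}
The positive results assume collective stabilizability and detectability, a finite but unknown flooding time $D$, a known state matrix, distinct labels and a common clock.
\begin{enumerate}
\item A separation property is established: the share of the estimate assigned to an actuator is unaffected by the other inputs ({\bf Theorem~\ref{thm:sep}}). This extends the convergence conclusions of \cite[Theorems 1--3]{duan} to all such plants and to switching, lossy and delayed networks, with an exponential rate and a linear disturbance gain ({\bf Theorem~\ref{thm:main}}).
\item The gains can be designed online from local models, at the cost of a start-up transient. The number of real signals per node and per message is then independent of $D$ and of the number of nodes ({\bf Theorem~\ref{thm:self}}).
\item With the gains fixed, the internal real signals are stable, and errors in the transmitted vectors have a bounded effect ({\bf Theorem~\ref{thm:rob}}).
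\item For the worst placement of sensors and actuators, the connectivity assumption is necessary for a finite gain unless $A$ is Hurwitz ({\bf Theorem~\ref{thm:low}}). For exponentially unstable $A$, the excess of the gain exponent over its ideal value has the best order in the memory among linear strategies ({\bf Theorem~\ref{thm:order}}).
\end{enumerate}
The price is a hybrid controller with time stamps and generally larger messages, whereas \cite{duan} uses a smooth differential equation. On links without delay, the common clock can be generated by the nodes (Remark~\ref{rem:clock}).

\subsection{Organization and Notations}
Section~\ref{sec:prob} states the problem, and Sections~\ref{sec:design} and~\ref{sec:perf} present and analyze the strategy. Sections~\ref{sec:gains}--\ref{sec:lim} treat gain design, robustness and lower bounds. Examples and a conclusion follow. The proofs are in the appendices.

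The symbol $|\cdot|$ is the Euclidean or induced norm, and $\|f\|_t=\sup_{0\le s\le t}|f(s)|$. A matrix $X$ is \emph{$\lambda$-stable} if $X+\lambda I$ is Hurwitz. The largest real part of an eigenvalue of $A$ is $\alpha$, and
$$G(t)=\int_0^t|e^{As}|\,ds .$$
The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant and on the design choices other than $q$. In particular, they do not depend on the network.

\section{Problem Formulation}\label{sec:prob}
\subsection{Model Description}
Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i\in\mathcal V}B_iu_i+\omega,\qquad y_i=C_ix+\nu_i,
\end{equation}
where $x\in\mathbb R^n$ and $\mathcal V=\{1,\dots,N\}$. Node $i$ measures $y_i$ and applies $u_i$. The disturbance $d=(\omega,\nu_1,\dots,\nu_N)$ is measurable and locally bounded. Write $\mathcal B=[B_1,\dots,B_N]$ and $\mathcal C=[C_1^\top,\dots,C_N^\top]^\top$, and fix a desired rate $\lambda\ge0$.

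\begin{assumption}\label{a1}
The triple $(A+\lambda I,\mathcal B,\mathcal C)$ is stabilizable and detectable.
\end{assumption}

\begin{remark}
For $\lambda=0$, even a centralized controller needs this assumption. A controllable and observable plant satisfies it for every $\lambda$.
\end{remark}

\subsection{Communication Network}
A \emph{transmission} $(j,s,i,t)$, with $0\le s<t$, means that the message sent by node $j$ at time $s$ reaches node $i$ at time $t$. A \emph{network} is a set of transmissions, fixed independently of the signals, of which finitely many start in any bounded interval. Lost packets are simply absent from this set. Packets may overtake each other, and a sender need not know its receivers. At any instant, a node first receives, then computes, and then sends. All nodes read the same time $t$.

A \emph{journey} from $j$ to $i$ in $[s,t]$ is a chain of transmissions within $[s,t]$ leading from $j$ to $i$, each sent no earlier than the previous one arrives.

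\begin{assumption}\label{a2}
There is $D>0$, called a \emph{flooding time}, such that for all $s\ge0$ and $j\ne i$ there is a journey from $j$ to $i$ in $[s,s+D]$.
\end{assumption}

Suppose that the transmissions contained in each window of length $W$ form a strongly connected graph. Then the set reached from a node grows in each window, so $D=(N-1)W$ is a flooding time. In particular, periodic broadcasts on a fixed strongly connected graph satisfy Assumption~\ref{a2}. An instantaneous link is covered by letting the receiver hold each message briefly.

\subsection{Estimator and Controller Structure}
Each node generates $u_i$ and an estimate $\hat x_i$ causally from its measurement and its received messages. Performance is measured by
$$Y(t)=|x(t)|+\max_{i\in\mathcal V}\big(|u_i(t)|+|\hat x_i(t)-x(t)|\big).$$

\begin{problem}\label{p1}
Design one strategy, using no information about the network, such that on every network satisfying Assumption~\ref{a2}, $Y(t)$ is bounded by an exponentially decaying term plus a multiple of $\|d\|_t$.
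\end{problem}

For $d=0$, a solution meets the three convergence objectives of \cite[Problem 1]{duan}, with $\mathcal C\hat x_i$ as the output estimate.

\section{Fully Distributed State Estimation and Cooperative Stabilization Design}\label{sec:design}
A \emph{core} is a nonempty set $\mathcal S\subseteq\mathcal V$ whose channels alone satisfy Assumption~\ref{a1}; for example, $\mathcal S=\mathcal V$. Its nodes are \emph{members}, and $\kappa=\min\mathcal S$ is the \emph{keeper}. Other nodes relay messages and apply $u_i=0$. For now, the nodes know a core and the matrices below. Section~\ref{sec:gains} removes this requirement.

\subsection{Splitting the Estimate}
For $j\in\mathcal S$, let the columns of $T_j$ be an orthonormal basis of the controllable subspace of $(A,B_j)$. Let those of $T_0$ be an orthonormal basis of the spectral subspace of $A$ for the eigenvalues with real part below $-\lambda$. Empty blocks are omitted. With $A_j=T_j^\top AT_j$ and $\tilde B_j=T_j^\top B_j$,
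\begin{equation}\label{inv}
AT_j=T_jA_j,\quad B_j=T_j\tilde B_j,\quad |e^{A_jt}|\le|e^{At}| .
\end{equation}
Each pair $(A_j,\tilde B_j)$, $j\in\mathcal S$, is controllable. Hence one can choose $K_j$ and $F_j$ such that
\begin{equation}\label{gains}
\bar A_j=A_j+\tilde B_jK_j,\qquad A_F=A+\sum_{j\in\mathcal S}F_jC_j
\end{equation}
are $\lambda$-stable. Put $\bar A_0=A_0$, and fix $\mu>\lambda$ such that $\bar A_0$ and the matrices \eqref{gains} are $\mu$-stable.

By stabilizability, $T=[T_0,(T_j)_{j\in\mathcal S}]$ has rank $n$. Let $\Pi=T^\top(TT^\top)^{-1}$, with block rows $\Pi_j$, so that $T\Pi=I$. Let $J_j$ embed block $j$ into the domain of $T$. Define
\begin{align*}
M&=\operatorname{diag}\big(A_0,(A_j)_{j\in\mathcal S}\big)+\Pi\sum_{j\in\mathcal S}F_jC_jT,\\
r_j&=J_j\tilde B_ju_j-\Pi F_jy_j .
\end{align*}
The signal $r_j$ is available at node $j$. Together, the members will realize the observer
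\begin{equation}\label{z}
\dot z=Mz+\sum_{j\in\mathcal S}r_j ,
\end{equation}
whose state estimate is $Tz$. We call the block $z_j$ the \emph{share} of node $j$. No node knows the current value of $z$.

\subsection{Local Variables}
Each member has an account $\sigma_j$. Each member $j\ne\kappa$ also has a packet $p_j$ and a counter $g_j$, and the keeper has an acknowledgment counter $a_j$ for it. The variables of these kinds held by a member form its \emph{ledger}. They obey
\begin{equation}\label{ledger}
\dot\sigma_j=M\sigma_j+r_j,\qquad \dot p_j=Mp_j,
\end{equation}
and they define
\begin{equation}\label{sum}
z=\sum_{j\in\mathcal S}\sigma_j+\sum_{j\in\mathcal S\setminus\{\kappa\}}(g_j-a_j)p_j .
\end{equation}
Every node keeps a past time $\tau_i$, its \emph{anchor}, and a vector $\zeta_i$ with blocks $\zeta_{ij}$, which will equal $z(\tau_i)$. Each member also keeps a prediction $\hat z_i$ of its own share. The controller and estimator are
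\begin{align}
\dot{\hat z}_i&=A_i\hat z_i+\tilde B_iu_i,\qquad u_i=K_i\hat z_i,\quad i\in\mathcal S,\label{ctrl}\\
\hat x_i(t)&=\sum_{j\in\mathcal S\cup\{0\}}T_je^{\bar A_j(t-\tau_i)}\zeta_{ij},\quad i\in\mathcal V.\label{est}
\end{align}

\subsection{Communication Protocol}
Choose any $h>0$ and any integer $q\ge1$. The times $h,2h,\dots$ are \emph{ticks}. At every tick, each member publishes a time-stamped \emph{record}. Every node keeps a table with the newest record it has seen from each member, and sends this table as its message.

Initially $g_j=1$, $a_j=0$, $\tau_i=0$, and no records or snapshots are stored. The initial real vectors are arbitrary. At a tick $t$, member $i$ performs the following steps in order.
\begin{enumerate}
\item \emph{Hand over.} If $i=\kappa$, then for every $j$ whose record, stamped $\theta$, shows the counter value $a_j+1$, set
$$\sigma_\kappa\leftarrow\sigma_\kappa+e^{M(t-\theta)}p_j(\theta),\qquad a_j\leftarrow a_j+1 .$$
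If $i\ne\kappa$ and the value of $a_i$ in the keeper's record equals $g_i$, set $(p_i,\sigma_i,g_i)\leftarrow(\sigma_i,0,g_i+1)$.
\item \emph{Take a snapshot.} Store a copy of the ledger with \emph{date} $t$. While it is stored, run $\dot\xi_{i,t}=A_i\xi_{i,t}+\tilde B_iu_i$ from $\xi_{i,t}(t)=0$.
\item \emph{Advance the anchor.} Find the latest date $\tau>\tau_i$, if any, that occurs among the own snapshots and among those in the record of every other member. Evaluate \eqref{sum} on these snapshots, store the result as $\zeta_i$, and set
$$\tau_i\leftarrow\tau,\qquad \hat z_i\leftarrow e^{A_i(t-\tau)}\zeta_{ii}+\xi_{i,\tau}(t).$$
\item \emph{Delete and thin.} Let $b_i$ be the minimum of $\tau_i$ and the anchors in the other members' records, a missing record counting as $0$. Delete the own snapshots with date at most $b_i$. If more than $3q$ remain, \emph{thin} them: remove the oldest of those whose date $\tau$ has the fewest factors $2$ in $\tau/h$.
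\item \emph{Publish.} The new record consists of the stamp $t$, the ledger, the stored snapshots and $(\tau_i,\zeta_i)$.
\end{enumerate}
At each tick, a non-member copies $(\tau_i,\zeta_i)$ from the keeper's record, if it has one.

The counters, dates and anchors do not depend on the real signals. Thus, on a given network, the closed loop is a linear system with jumps at the ticks, and its solutions exist for all time.

\begin{remark}
Several ingredients are classical. Writing a centralized filter as a sum of local filters goes back to Speyer \cite{speyer}. The vector $z$ is an overlapping expansion in the spirit of \cite{ikeda}, and control through components driven only by the noise is used for known delay patterns in \cite{lamperski}. Step 3 is a predictor \cite{artstein}. The tables use the freshness rule of \cite{mitra}. Steps 1, 2 and 4 adapt stop-and-wait transmission \cite{bartlett}, consistent snapshots \cite{chandy} and geometrically thinned snapshots \cite{aggarwal}. What is specific here is the assignment of the innovation to the controllable subspaces, so that a node needs only its own inputs to predict its share.
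\end{remark}

\section{State Estimation and Stabilization Performance Analysis}\label{sec:perf}
Let $e=Tz-x$ and $\tilde z_i=z_i-\hat z_i$, and define the innovation
$$\varepsilon=\sum_{j\in\mathcal S}F_j(C_je-\nu_j).$$
The first result needs no connectivity.

\begin{theorem}\label{thm:sep}
Suppose that Assumption~\ref{a1} holds. On every network, the vector \eqref{sum} is continuous and satisfies \eqref{z}. Moreover,
\begin{align}
\dot e&=A_Fe-\sum_{j\in\mathcal S}F_j\nu_j-\omega,\label{e}\\
\dot z_0&=\bar A_0z_0+\Pi_0\varepsilon,\label{z0}\\
\dot z_i&=\bar A_iz_i+\Pi_i\varepsilon-\tilde B_iK_i\tilde z_i,\quad i\in\mathcal S.\label{zi}
\end{align}
Whenever $\tau_i(t)>0$, one has $\zeta_i=z(\tau_i)$ and, for a member,
\begin{equation}\label{tz}
\tilde z_i(t)=\int_{\tau_i(t)}^te^{A_i(t-s)}\Pi_i\varepsilon(s)\,ds .
\end{equation}
While $\tau_i(t)=0$, the term $e^{A_it}\tilde z_i(0)$ is added to \eqref{tz}.
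\end{theorem}

The proof is given in Appendix~\ref{app:sep}. By \eqref{e}, the innovation depends on neither the inputs nor the network. The network enters \eqref{e}--\eqref{tz} only through the lower limit of an integral of $\varepsilon$, so delays lie in no feedback loop of these equations.

It remains to bound the age of the anchors. The members thin their snapshots independently and do not know $D$, yet they must retain a common recent date. Put
$$D_q=(1+2/q)D,\qquad H=D_q+4h .$$
The next lemma allows late starts, which are needed in Section~\ref{sec:gains}.

\begin{lemma}\label{lem:age}
Suppose that Assumption~\ref{a2} holds and that every node starts the protocol at some time in $[0,t_0]$, where $0\le t_0\le D$. Then $\tau_i(t)>t-H$ for all members $i$ and all $t\ge t_0+H$.
\end{lemma}

The proof is given in Appendix~\ref{app:age}. Let $X_0$ be the norm of $x(0)$ stacked with all initial real vectors of the nodes. The main result follows.

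\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. For any $h>0$, any integer $q\ge1$ and any gains making \eqref{gains} $\lambda$-stable, the strategy of Section~\ref{sec:design} solves Problem~\ref{p1}. For all $t\ge0$,
\begin{equation}\label{main}
Y(t)\le c\big(1+G(D_q)\big)\big(e^{-\mu(t-D_q)}X_0+\|d\|_t\big),
\end{equation}
where $c$ and $\mu>\lambda$ are independent of the network and of $q$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. No inequality links $D$, $h$ and the instability of $A$. A poor network enlarges the transient and the disturbance gain, but it does not reduce the convergence rate.

\section{Estimator and Controller Gains Design}\label{sec:gains}
The conditions \eqref{gains} are decoupled from each other, and $K_j$ depends only on $(A,B_j)$. In contrast, \cite[Theorem 3]{duan} requires
\begin{equation}\label{three}
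A+\mathcal{BK},\qquad A+\mathcal{FC},\qquad A+\mathcal{BK}+\mathcal{FC}
\end{equation}
to be Hurwitz simultaneously. For $N\ge2$, so do Theorems 1 and 2 there: their matrix $A_{cl}$ acts as the second matrix on the consensus subspace, and as copies of the third on the quotient.

\begin{proposition}\label{prop}
Let $N=2$, $A=\operatorname{diag}(0,2)$, $B_1=C_2^\top=[1,1]^\top$, $B_2=0$ and $C_1=0$. This plant is controllable and observable, but no gains make all matrices in \eqref{three} Hurwitz.
\end{proposition}

The proof, in Appendix~\ref{app:prop}, is an instance of the parity interlacing obstruction \cite{youla}. Hence the feasibility claim in Theorem 4 of the arXiv version of \cite{duan} does not hold for every controllable and observable plant. Theorem~\ref{thm:main} therefore covers more plants even on a fixed graph.

We now let the nodes find a small core online. Let $\mathcal R_j$ and $\mathcal O_j$ be the controllable subspaces of $(A,B_j)$ and $(A^\top,C_j^\top)$, and let $\mathcal W_j=\mathbb R\times\mathcal R_j\times\mathcal O_j$. For $\mathcal I\subseteq\mathcal V$, define the greedy selection
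$$\operatorname{red}(\mathcal I)=\Big\{j\in\mathcal I:\ \mathcal W_j\not\subseteq\sum_{k\in\mathcal I,\,k<j}\mathcal W_k\Big\}.$$
It contains $\min\mathcal I$ and has at most $2n+1$ elements. The nodes share $\lambda,h,q$ and a deterministic rule for computing bases and gains from a core, such as Riccati equations with unit weights for the shifted pairs. Node $i$ proceeds as follows.
\begin{enumerate}
\item[(a)] Keep a list $\mathcal S_i$, initially $\{i\}$, with the triples $(j,B_j,C_j)$ of its elements. Attach it to every message.
\item[(b)] On receiving a list $\mathcal I$, set $\mathcal S_i\leftarrow\operatorname{red}(\mathcal S_i\cup\mathcal I)$. If this changes $\mathcal S_i$, restart the protocol with all real vectors zero. Then use the received table only if $\mathcal I=\mathcal S_i$.
\item[(c)] While $\mathcal S_i$ is a core, run Section~\ref{sec:design} with this core, starting from zero real vectors. Otherwise set $u_i=0$ and $\hat x_i=0$.
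\end{enumerate}

\begin{theorem}\label{thm:self}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and that the only plant data initially known to node $i$ are $(A,B_i,C_i)$. Under (a)--(c), all lists equal one core from time $D$ on. With $\mu>\lambda$ associated with this core,
\begin{align}
Y(t)\le{}&c_De^{-\mu t}\big(|x(0)|+\|d\|_t\big)\notag\\
&+c\big(1+G(D_q)\big)\|d\|_t,\label{self}
\end{align}
where $c_D$ depends on the network only through $D$. Each node and each message holds $O(qn^3)$ real signals, $O(qn)$ integers and at most $2n+1$ model triples.
\end{theorem}

The proof is given in Appendix~\ref{app:self}. No node needs to know $N$ or to detect that the design phase has ended. The integers are counters and tick numbers, so their length grows like $\log t$.

\begin{remark}\label{rem:clock}
If receivers know the transit times, as on the instantaneous links of \cite{duan}, then clocks with equal rates and arbitrary nonnegative initial readings suffice. Messages carry the sender's clock reading, and a node adopts the sender's clock whenever the smallest label in its list decreases. This happens only at a restart, so all nodes holding the final list use the keeper's clock. The proofs count ticks only through lengths of intervals and are unaffected by the resulting shift.
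\end{remark}

\section{Robustness Analysis}\label{sec:rob}
The realization \eqref{z} is redundant, and $M$ may be unstable. It must therefore be checked that \eqref{main} does not rest on a cancellation between growing signals. The hand-over step prevents this.

\begin{theorem}\label{thm:rob}
In the setting of Theorem~\ref{thm:main}, suppose that each real vector read at a tick $t$ from another node's record has an error of norm at most $\varsigma(t)$, while all integers are exact. Then \eqref{main} holds with the additional term $ce^{cD}\|\varsigma\|_t$. Moreover, every real vector that a node has computed and still holds at time $t$ has norm at most
$$ce^{cD}\big(e^{-\mu t}X_0+\|d\|_t+\|\varsigma\|_t\big).$$
\end{theorem}

The proof is given in Appendix~\ref{app:rob}. No optimality is claimed for the factor $e^{cD}$.

\section{Performance Limits}\label{sec:lim}
The bounds in this section hold even if the strategy is designed for a known network. They concern particular placements of sensors and actuators, so they show optimality in the worst case, not for each plant. The first is the familiar cost of a dead time.

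\begin{theorem}\label{thm:low}
Suppose that there is no journey from $j$ to $i\ne j$ in $[s,s+L]$. Let $C_j=B_i=I$, and let all other input and output matrices be zero. For every deterministic causal strategy, there is a process disturbance with $|\omega|\le1$ such that, without measurement noise, $|x(s+L)|\ge G(L)/n$.
\end{theorem}

The proof is given in Appendix~\ref{app:low}. If Assumption~\ref{a2} fails, one pair $(j,i)$ has such intervals for arbitrarily large $L$. If also $\alpha\ge0$, then $G(L)\to\infty$, and no strategy has a finite gain for this placement.

If $\alpha\le0$, then $G$ is bounded or grows like a power, so $G(3D)\le c(1+G(D))$. In this case \eqref{main} has the optimal order in $D$ already for $q=1$. If $\alpha>0$, the factor $1+2/q$ matters. We show that a loss of this order is forced by finite memory.

\begin{definition}
A strategy is \emph{linear of order $m$} if node $i$ has a state $\eta_i(t)\in\mathbb R^{m_i}$, with $\sum_im_i=m$, such that the following holds for all $s<t$. The state $\eta_i(t)$, the input on $[s,t)$ and the messages sent in $[s,t)$ are linear functions of $\eta_i(s)$, the measurement on $[s,t)$ and the messages received in $[s,t)$. These functions may depend on $s$, $t$ and the network, and messages may have any dimension.
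\end{definition}

Here $\eta_i(t)$ is taken just before the events at time $t$. On a given network, the strategy of Section~\ref{sec:design} is linear of order at most $cq$.

\begin{theorem}\label{thm:order}
Let $\alpha>0$, $N=2$, $C_1=B_2=I$, $B_1=0$ and $C_2=0$. Let messages be sent both ways at all multiples of $h$, each taking time $L\ge1$, so that $D=L+h$ is a flooding time. Suppose that a linear strategy of order $m$ ensures
$$\max\{|x(t)|,|u_2(t)|\}\le\Gamma\sup_{s\ge0}|\omega(s)|$$
for all $t$ and all bounded measurable $\omega$, with zero initial states and no measurement noise. Then
$$\Gamma\ge c_A\exp\Big[\alpha L\Big(1+\frac{\alpha}{2|A|(m+n+1)}\Big)\Big],$$
where $c_A>0$ depends only on $A$.
\end{theorem}

The proof, in Appendix~\ref{app:order}, constructs a disturbance that both nodes forget. The controller then mistakes its own response for a new disturbance and amplifies it a second time.

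For the same plant, Theorem~\ref{thm:main} gives $\ln\Gamma\le(1+2/q)\alpha D+O(\ln D)$ on every network with flooding time $D$. Hence the least worst-case value of $\limsup_{D\to\infty}(\ln\Gamma)/(\alpha D)$ over linear strategies of order $m$ is $1+\Theta(1/m)$ as $m\to\infty$. This order is attained without knowledge of $D$.

\section{Examples}
{\bf Example 1:} For the plant of Proposition~\ref{prop}, take $\lambda=0$, $T=T_1=I$ and $K_1=F_2^\top=[2,-8]$. Both matrices in \eqref{gains} have characteristic polynomial $(s+2)^2$. On every network satisfying Assumption~\ref{a2}, Theorem~\ref{thm:main} gives any rate $\mu<2$ and a disturbance gain $O(e^{2(1+2/q)D})$.

{\bf Example 2:} In the transportation task of \cite{kim,duan}, robots push a planar load of mass $m_0$ along fixed directions that span the plane, and some robots measure its position. Each share is a double integrator along one direction, so every robot can use $K_i=-m_0[1,2]$. Since $A^2=0$, three snapshots per member give a disturbance gain $O(1+D^2)$.

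\section{Conclusion}
Splitting the innovation among the actuators separates estimation from control on unknown switching and delayed networks. With labels, a common clock and a finite flooding time, every collectively stabilizable and detectable plant can be stabilized in a fully distributed way. For exponentially unstable plants, the trade-off between memory and the worst-case gain exponent has the best order among linear strategies. Clock drift, errors in the plant model and the exact constant in the trade-off are not treated here.

\section{Appendices}
\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
We show by induction over the ticks that $g_j-a_j\in\{0,1\}$ and that Step 1 preserves \eqref{sum}. Both counters are nondecreasing.

The keeper acts on $j$ only if an earlier value $g_j(\theta)$ equals $a_j+1$. This forces $g_j=a_j+1=g_j(\theta)$, so $p_j$ has not been replaced since $\theta$ and equals $e^{M(t-\theta)}p_j(\theta)$. The keeper adds this vector to $\sigma_\kappa$, while the coefficient of $p_j$ in \eqref{sum} drops from $1$ to $0$.

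Member $j$ acts only if an earlier value of $a_j$ equals $g_j$, which forces $g_j=a_j$. It discards a packet with coefficient $0$ and moves $\sigma_j$ into a packet with coefficient $1$. The two actions cannot occur at the same tick, and each preserves both claims. Thus $z$ is continuous, and \eqref{ledger} gives \eqref{z}.

Since $\varepsilon=\sum_jF_j(C_jTz-y_j)$, the blocks of \eqref{z} are \eqref{z0} and
\begin{equation}\label{block}
\dot z_i=A_iz_i+\tilde B_iu_i+\Pi_i\varepsilon,\quad i\in\mathcal S .
\end{equation}
Substituting $u_i=K_i(z_i-\tilde z_i)$ gives \eqref{zi}. By \eqref{inv} and $T\Pi=I$, we have $T\dot z=ATz+\sum_jB_ju_j+\varepsilon$. Subtracting \eqref{plant} gives \eqref{e}.

All snapshots with date $\tau$ are taken after Step 1 of that tick, so $\zeta_i=z(\tau_i)$. Variation of constants in \eqref{block} over $[\tau_i,t]$ shows that \eqref{tz} holds right after the anchor advances. Until the next advance, $\dot{\tilde z}_i=A_i\tilde z_i+\Pi_i\varepsilon$, which preserves \eqref{tz}. The same equation gives the formula for $\tau_i=0$. \hfill$\Box$

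\subsection{Proof of Lemma~\ref{lem:age}}\label{app:age}
Let $\bar D=h\lceil D/h\rceil$. Tables keep the newest records, so Assumption~\ref{a2} implies:
\begin{itemize}
\item[(P)] For each tick $\theta>t_0$, from the beginning of the tick $\theta+\bar D$ on, every node holds a record of every member with stamp at least $\theta$.
\end{itemize}
Let $\Delta$ be the least number $2^kh$, with integer $k\ge0$, that is at least $\bar D/q$. Then $\Delta\le h+2\bar D/q$, and hence $\bar D+\Delta\le H$. Call a date \emph{protected} if it is a multiple of $\Delta$.

\emph{Claim.} Let $\tau>t_0$ be protected, and suppose that no protected snapshot is thinned before the tick $\tau+\bar D$. Then every member has $\tau_i\ge\tau$ after Step 3 of that tick.

Indeed, suppose that $\tau_i<\tau$ just before this step. Anchors never decrease, so at all earlier ticks every member $j$ had $b_j<\tau$. Hence no member removed its snapshot of date $\tau$ at an earlier tick. By (P), the records of the other members held by $i$ have stamps in $[\tau,\tau+\bar D)$, so they all contain this date. Step 3 then gives $\tau_i\ge\tau$.

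We next prove by induction that no protected snapshot is ever thinned. Suppose that none is thinned before the tick $t$, and let $\tau\in(t_0,t-2\bar D]$ be protected. By the claim, every record stamped $\tau+\bar D$ or later shows an anchor of at least $\tau$. By (P), every member has $b_i\ge\tau$ at time $t$. Therefore, after the deletion in Step 4, its protected dates lie in
$$(0,t_0]\cup(t-2\bar D,t].$$
Since $t_0\le\bar D\le q\Delta$, there are at most $q+2q$ such dates. If thinning occurs, an unprotected date is thus present. It has fewer factors $2$ than every protected date, so the removed snapshot is unprotected. This completes the induction.

Finally, for $t\ge t_0+H$, the interval $(t-H,t-\bar D]$ contains a protected date $\tau>t_0$. The claim gives $\tau_i(t)\ge\tau>t-H$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
There is $\mu'>\mu$ such that $|e^{A_Ft}|$ and all $|e^{\bar A_jt}|$ are at most $ce^{-\mu't}$. By \eqref{e},
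\begin{equation}\label{eb}
|e(t)|+|\varepsilon(t)|\le c\big(e^{-\mu t}X_0+\|d\|_t\big).
\end{equation}
Define
$$\Phi(t)=\big(1+G(H)\big)\big(e^{-\mu(t-H)}X_0+\|d\|_t\big),$$
and note that
\begin{equation}\label{phi}
e^{-\mu(t-s)}\Phi(s)\le\Phi(t),\qquad 0\le s\le t .
\end{equation}
Lemma~\ref{lem:age} with $t_0=0$ gives $t-\tau_i(t)\le H$ for all members and all $t$. By \eqref{inv} and \eqref{eb}, the integral in \eqref{tz} has norm at most $c\Phi(t)$. The extra term for $\tau_i=0$ occurs only when $t\le H$. It obeys the same bound, because $|e^{At}|\le1+|A|G(t)$. Thus $|\tilde z_i|\le c\Phi$.

Now \eqref{z0}, \eqref{zi} and \eqref{phi} give
$$|z(t)|\le ce^{-\mu't}X_0+c\int_0^te^{-\mu'(t-s)}\Phi(s)\,ds\le c\Phi(t).$$
The same bound follows for $x=Tz-e$ and $u_i=K_i(z_i-\tilde z_i)$. At any node, $\zeta_i$ is either $z(\tau_i)$ or, if $\tau_i=0$, an initial vector. Hence \eqref{est} and \eqref{phi} yield
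$$|\hat x_i(t)|\le ce^{-\mu(t-\tau_i)}\Phi(\tau_i)\le c\Phi(t).$$
Therefore $Y\le c\Phi$. Since $G(H)\le G(4h)+|e^{4hA}|G(D_q)$, this proves \eqref{main}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
The eigenvalues of $A$ are distinct, and $B_1$ and $C_2$ have no zero entry, so the plant is controllable and observable. Write $\mathcal{BK}=B_1K$ and $\mathcal{FC}=FC_2$. Let $Q=(I-A)^{-1}=\operatorname{diag}(1,-1)$. Then $\det(I-A)=-1$ and $C_2QB_1=0$. By the matrix determinant lemma, the characteristic polynomials of the matrices \eqref{three} take at $1$ the values
\begin{gather*}
-(1-KQB_1),\qquad -(1-C_2QF),\\
-(1-KQB_1)(1-C_2QF).
\end{gather*}
These cannot all be positive. However, the characteristic polynomial of a real Hurwitz matrix is positive at $1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:self}}\label{app:self}
Let $\mathcal S=\operatorname{red}(\mathcal V)$. Induction on $j$ gives
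\begin{equation}\label{span}
\sum_{k\in\mathcal S,\,k\le j}\mathcal W_k=\sum_{k\le j}\mathcal W_k .
\end{equation}
Thus $\mathcal S$ has the same controllable and unobservable subspaces as $\mathcal V$, so it is a core.

If $j\in\mathcal S\cap\mathcal I$, then $j\in\operatorname{red}(\mathcal I)$ by definition. Hence an element of $\mathcal S$ never leaves a list, and it travels along every journey. If $\mathcal S\subseteq\mathcal I$, then \eqref{span} gives $\operatorname{red}(\mathcal I)=\mathcal S$. Consequently every list becomes $\mathcal S$ by time $D$ and never changes again. By (b), a node holding this list uses only records produced under this list.

Regard a member that has not begun its final run as having zero vectors and the initial counters. The argument of Appendix~\ref{app:sep} then shows that \eqref{z} and \eqref{e}--\eqref{zi} hold for $t\ge D$. Put $t_1=D+H\le4D+4h$. By Lemma~\ref{lem:age} with $t_0=D$, members satisfy $\tau_i(t)>t-H\ge D$ for $t\ge t_1$, so \eqref{tz} holds there.

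For $t\le t_1$, let $Z(t)$ be the largest norm attained up to time $t$ by $x$ or by any real vector held or sent by a node. Copying and restarting do not increase $Z$. Between ticks, the variables obey linear equations with coefficients from a finite set, since there are finitely many cores. Each of the at most $t_1/h$ ticks multiplies $Z$ by at most $ce^{ct_1}$. By Gronwall's inequality,
$$Z(t)\le c_D\big(|x(0)|+\|d\|_t\big),\qquad t\le t_1 .$$
This proves \eqref{self} on $[0,t_1]$.

For later times, solve \eqref{e} from $D$ and \eqref{z0}--\eqref{zi} from $t_1$, as in Appendix~\ref{app:main}. The initial values, and any $\zeta_i$ with $\tau_i\le t_1$, are bounded by $cZ(t_1)$ and contribute the first term of \eqref{self}. The disturbance contributes the second term exactly as before.

Finally, a list has at most $2n+1$ elements, so $z$ has dimension $O(n^2)$. A record has $O(q)$ such vectors, and a table has $O(n)$ records. The keeper's record has $O(qn)$ integers and each other record has $O(q)$. The stated sizes follow. \hfill$\Box$

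\subsection{Proof of Theorem~\ref{thm:rob}}\label{app:rob}
For the first statement, linearity allows us to take $X_0=0$ and $d=0$. By (P), a record read at a tick is at most $\bar D$ old. Step 1 therefore makes $z$ jump at each tick $\theta$ by a vector $\delta(\theta)$ with $|\delta(\theta)|\le ce^{cD}\varsigma(\theta)$. Between ticks, \eqref{e}--\eqref{zi} remain valid. Since $A_F$ is Hurwitz and ticks are $h$ apart, $|e|+|\varepsilon|\le ce^{cD}\|\varsigma\|_t$.

Formula \eqref{tz} acquires the terms $e^{A_i(t-\theta)}\delta_i(\theta)$ for ticks $\theta\in(\tau_i,t]$, and the propagated reading error of $\zeta_{ii}$. There are at most $H/h+2$ such terms, each propagated for a time at most $H$. So $|\tilde z_i|\le ce^{cD}\|\varsigma\|_t$. The stable equations \eqref{z0}--\eqref{zi}, with the jumps $\delta$, give the same bound for $z$. It follows for $Y$ as in Appendix~\ref{app:main}.

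Return to general $X_0$ and $d$. We have shown the bound of the second statement for $x$, $z$, $\hat z_i$, $\zeta_i$, $u_i$ and hence $r_i$. Suppose that member $j\ne\kappa$ publishes the counter value $g$ at a tick $\theta$. By (P), $a_j\ge g$ after the tick $\theta+\bar D$, and then $g_j>g$ after the tick $\theta+2\bar D$. Thus $j$ empties its account in every interval of length $2\bar D+h$.

Consequently $\sigma_j(t)$ and $p_j(t)$ are integrals of $e^{M(t-s)}r_j(s)$ over subintervals of $[t-4\bar D-2h,t]$. Propagated initial values are added only if $t\le4\bar D+2h$. This bounds both vectors, and \eqref{sum} then bounds $\sigma_\kappa$. By Lemma~\ref{lem:age} and (P), a member deletes each snapshot within time $H+\bar D+2h$. This bounds the snapshots and the vectors $\xi_{i,\tau}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Compare the disturbances $\omega$ and $-\omega$, where $\omega$ vanishes before $s$. Only node $j$ has a nonzero measurement. By induction over the transmissions, a node $k\ne j$ that is reached by no journey from $j$ in $[s,t]$ has the same information up to time $t$ in both cases. Hence $u_i$ is the same up to $s+L$, and the two final states differ by
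$$2\int_0^Le^{At}\omega(s+L-t)\,dt .$$
The norm of a matrix is at most the sum of the norms of its rows. So the norm of some fixed row of $e^{At}$ has integral at least $G(L)/n$ over $[0,L]$. Choose $\omega(s+L-t)$ as the unit vector along this row. The final states then differ by at least $2G(L)/n$, and one of them has norm at least $G(L)/n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}
Write $u=u_2$, $E=e^{\alpha L}$, $\rho=\max\{1,\Gamma/E\}$ and $l_0=m+n+1$.

\emph{Step 1: a consequence of the delay.} Let $\omega$ vanish outside $[a,a+L)$, and suppose that its response has $x(a+L)=0$. If $s\in[a,a+L]$ and $|\omega|\le\varpi$ on $[0,s)$, then
\begin{equation}\label{echo}
\begin{gathered}
|u|\le\Gamma\varpi\ \text{ on }[0,s+L),\\
|x(s+L)+e^{AL}x(s)|\le\Gamma\varpi .
\end{gathered}
\end{equation}
To see this, set $\omega$ to zero from time $s$ on. Because of the delay, $u$ is unchanged on $[0,s+L)$, which gives the first bound. Also, $u$ vanishes before $a+L$. The new state at $s+L$ is therefore
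$$e^{AL}x(s)+\int_{a+L}^{s+L}e^{A(s+L-t)}u(t)\,dt .$$
The integral equals the original $x(s+L)$, which gives the second bound.

\emph{Step 2: a disturbance that is forgotten.} Let $v$ be a unit left eigenvector of $A$ for an eigenvalue with real part $\alpha$. Choose a real vector $w$ with $|e^{At}w|\le1$ on $[0,1]$ and $\gamma=|v^*w|\in(0,1]$. Put
$$\ell=1+\alpha^{-1}\ln(4\rho^2/\gamma),\qquad P=e^{|A|\ell}.$$
Define $\phi(t)=e^{At}w$ on $[0,1)$, $\phi(t)=-e^{At}w$ on $[\ell,\ell+1)$, and $\phi=0$ elsewhere. Then $|\phi|\le1$ before $\ell$, and $|\phi|\le P$ always. Without control, $\phi$ drives the state from $0$ to $e^{A\ell}w$ at time $\ell$, and back to $0$ at time $\ell+1$.

Assume for now that $l_0(\ell+1)\le L$, and consider
$$\omega(t)=\sum_{l=0}^{l_0-1}\beta_l\,\phi\big(t-l(\ell+1)\big).$$
Since $u=0$ before $L$, we have $x(L)=0$. The conditions
\begin{equation}\label{forget}
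\eta_1(L)=0,\qquad\eta_2(2L)=0,\qquad x(2L)=0
\end{equation}
are $m+n$ homogeneous linear equations in the $l_0$ coefficients. Take a nonzero solution.

Choose $k$ maximizing $|\beta_k|P^{-k}$ and rescale so that $\beta_k=1$. Then $|\beta_l|\le P^{l-k}$ for all $l$. With $s=k(\ell+1)+\ell$, it follows that $|\omega|\le1$ on $[0,s)$, that $|\omega|\le P^{l_0}$ always, and that $|v^*x(s)|=\gamma e^{\alpha\ell}\ge4\rho^2$. By \eqref{echo} with $a=0$,
\begin{equation}\label{first}
\begin{gathered}
|u|\le\Gamma\ \text{ on }[0,s+L),\\
|v^*x(s+L)|\ge4\rho^2E-\Gamma\ge3\rho^2E .
\end{gathered}
\end{equation}

\emph{Step 3: the second amplification.} Run a second experiment with the disturbance $\omega'=u$ on $[L,2L)$ and $\omega'=0$ elsewhere. We claim that its state satisfies $x'=x$ on $[L,3L]$.

In the second experiment, node 2 receives only zero messages before $2L$. So $u'=0$ before $2L$, $\eta_2'(2L)=0$, and $x'=x$ on $[L,2L]$. In both experiments, node 1 has state zero at $L$ by \eqref{forget}. It also receives only zero messages in $[L,2L)$, because node 2 is at rest before $L$. Hence it sends the same messages in $[L,2L)$. Node 2 thus has the same state at $2L$ and receives the same messages in $[2L,3L)$. So $u'=u$ on this interval, where both disturbances vanish. This proves the claim.

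In particular $x'(2L)=0$. Apply \eqref{echo} to $\omega'$, with $a=L$, with $s+L$ in place of $s$, and with $\varpi=\Gamma$. Using \eqref{first},
$$|v^*x(s+2L)|\ge3\rho^2E^2-\Gamma^2\ge2\rho^2E^2 .$$
The first experiment also gives $|x(s+2L)|\le\Gamma P^{l_0}\le\rho EP^{l_0}$. Hence $E\le P^{l_0}$, that is, $\alpha L\le|A|\ell l_0$.

\emph{Step 4: conclusion.} If instead $l_0(\ell+1)>L$, use $|A|\ge\alpha$. In both cases $\ell+1\ge\alpha L/(|A|l_0)$. By the definition of $\ell$,
$$\rho\ge\tfrac12\sqrt\gamma\,e^{-\alpha}\exp\frac{\alpha^2L}{2|A|l_0}.$$
Finally, the first pulse of $\phi$ alone gives $x(L)=e^{AL}w$, so $\Gamma\ge\gamma E$. Therefore $\Gamma\ge\gamma\rho E$, and the theorem holds with $c_A=\gamma^{3/2}e^{-\alpha}/2$. \hfill$\Box$

\end{document}
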